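\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\YD}{\mathcal{Y}_{\Delta}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof that Label Shift\\[2mm] is a Wasserstein Distance}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Le et al.\ measure the label shift between two domains by the least label mismatch achievable by a map that sends one data distribution to the other. Their central result identifies this quantity with a Wasserstein distance on the label simplex. Its proof relies on the gluing lemma and on the equivalence of the Monge and Kantorovich problems. We give a half-page proof that needs neither: a coupling of the labels is summarized by a table of masses, and each row of the table says where to send one part of the target domain. The three theorems that Le et al.\ derive from the identity then take a few lines each, and two of them come out stronger. The argument applies to every continuous label cost, and to every Borel metric for which the identity is true.
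\end{abstract}

\section{Introduction}

In domain adaptation (DA), a classifier is trained on a source distribution $\PP^S$ with labeling function $f^S$ and is then used on a target distribution $\PP^T$ with labeling function $f^T$. The classical bounds \cite{mansour,bendavid} compare $f^S$ and $f^T$ at a common input, which says little when the two distributions live on different sets. Le et al.\ \cite{le} therefore compare $f^T(x)$ with $f^S(L(x))$, where $L$ pushes $\PP^T$ forward to $\PP^S$. They call the infimum over $L$ of the expected mismatch the \emph{label shift} $LS(S,T)$. Their theory rests on the identity
\begin{equation}\label{eq:intro}
LS(S,T)=\W_{d_Y}\big(f^S\#\PP^S,\,f^T\#\PP^T\big)
\end{equation}
\cite[Proposition 2]{le}. We regard this as their main theorem, since it is their first stated contribution and is used to prove each of their Theorems 4, 5 and 6.

The difficulty in \eqref{eq:intro} is to turn a \emph{coupling of labels} into a \emph{map between data}. In \cite{le} this takes two stages. The gluing lemma, which depends on disintegration of measures, lifts the coupling to the data spaces. The equality of the Monge and Kantorovich infima, quoted from the literature, then replaces the lifted coupling by a map. The first stage is exact, but the second is only an approximation. If we approximate first, then ordinary conditioning on events of positive probability is all that is needed.

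\textbf{Contribution.} We carry out this plan and obtain the following.

\textbf{1.} We prove both parts of \cite[Proposition 2]{le} by one direct construction (Theorem~\ref{thm:main}). It uses no disintegration, gluing, weak convergence, duality or Monge--Kantorovich equivalence. The only fact about transport that it needs is that an atomless measure can be mapped onto any measure of the same mass. That fact involves no cost and is already required to define $LS(S,T)$. We include its standard proof.

\textbf{2.} We deduce Theorems 4, 5 and 6 of \cite{le} from pointwise relations, without the triangle inequality for Wasserstein distances. The three lower bounds of their Theorem 5 follow from one equality, and the Lipschitz hypothesis of their Theorem 6 turns out to be unnecessary.

\textbf{3.} We check that no generality is lost. In \cite{le}, $d_Y$ is either a metric, with no regularity specified, or the cost $\|y-y'\|_p^p$. Our proof covers the latter and all separable Borel metrics. For every other Borel metric, \eqref{eq:intro} is false (Proposition~\ref{prop:sharp}).

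\textbf{Related works.} The equality of the Monge and Kantorovich infima for continuous costs is due, in increasing generality, to Gangbo \cite{gangbo}, Ambrosio \cite{ambrosio} and Pratelli \cite{pratelli}. The closest arguments to ours are the concise proofs that maps are dense among couplings in \cite[Theorem 1.32]{santambrogio} and \cite[Proposition 2.7]{lacker}. We borrow from them the idea of defining a map cell by cell. They start from a coupling of the data and end with a weak limit, so deriving \eqref{eq:intro} from them still requires gluing beforehand and a continuity argument afterwards. We keep only the cell-by-cell step.

For random vectors on a common probability space, results of the type \eqref{eq:intro} are familiar in the theory of mean field games. There, cells pulled back from the value space are used to match two variables with the same law \cite{cardaliaguet,carmona}. A systematic account, in which general couplings are approximated by measure-preserving isomorphisms, is given in \cite[Section 3]{cavagnari}. Replacing a coupling by its masses on products of cells is also a known device, called block approximation in \cite{carlier}. Thus the ingredients are classical. Our contribution is to combine them so that the lifting and the weak limit both disappear. Within DA, the trade-off in Theorem~\ref{thm:tradeoff} has a predecessor for the Jensen--Shannon distance in \cite{zhao}, and transport between joint laws of data and labels goes back to \cite{courty}. A different notion of shift, based on an entropic optimal coupling of the inputs, is studied in \cite{chen}.

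\section{Label Shift as a Wasserstein Distance}

\subsection{Preliminaries}

\textbf{Notation.} We mostly keep the symbols of \cite{le}. The data distributions $\PP^S$ and $\PP^T$ are atomless Borel probability measures on Polish spaces $\X^S$ and $\X^T$. All maps are measurable. The label sets satisfy $\Y^S\cup\Y^T=\{1,\dots,M\}$, and $\YD\subset\mathbb{R}^M$ is the probability simplex. For $a\in\{S,T\}$, the labeling function $f^a:\X^a\to\YD$ vanishes in the coordinates outside $\Y^a$. When $x\sim\PP^a$, we write $\PP_{f^a}$ for the law of $f^a(x)$ and $\PP^a_{f^a}$ for the law of $(x,f^a(x))$. The same notation is used for classifiers $h^a:\X^a\to\YD$.

The label cost is a symmetric Borel function $d_Y:\YD\times\YD\to[0,\infty)$, and the associated loss is $\loss(h,f,\PP)=\EE_{\PP}[d_Y(h(x),f(x))]$. We call $d_Y$ a \emph{separable metric} if it is a metric for which $\YD$ has a countable dense subset. Every continuous metric, in particular every metric given by a norm, is separable. Finally, $\W_d$ denotes the infimum of the expected cost $d$ over couplings (Appendix~\ref{app:notation}).

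\subsection{The identity and its consequences}

A map $L:\X^T\to\X^S$ is \emph{valid} if $L\#\PP^T=\PP^S$.

\begin{defn}[\cite{le}]\label{def:ls}
The label shift along a valid map $L$, and the label shift between the domains, are
\[
LS(S,T;L)=\EE_{\PP^T}\big[d_Y\big(f^T(x),f^S(L(x))\big)\big],\qquad
LS(S,T)=\inf_{L\text{ valid}}LS(S,T;L).
\]
\end{defn}

\begin{thm}[{\cite[Proposition 2]{le}}]\label{thm:main}
Suppose that $d_Y$ is continuous or is a separable metric. Then
\[
LS(S,T)=\W_{d_Y}\big(\PP^S_{f^S},\PP^T_{f^T}\big)=\W_{d_Y}\big(\PP_{f^S},\PP_{f^T}\big).
\]
This holds for arbitrary measurable $f^S,f^T$ with values in $\YD$, or in any other compact subset of a Euclidean space carrying such a cost.
\end{thm}

The proof, in Appendix~\ref{app:main}, comes down to one formula. Cut the simplex into small cells $C_i$, and let $m_{ij}$ be the mass that a given coupling of $\PP_{f^T}$ and $\PP_{f^S}$ puts on $C_i\times C_j$. Send the target examples whose label lies in $C_i$, by any map at all, onto the mixture
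\[
\nu_i=\sum_j m_{ij}\,\PP^S\big(\,\cdot\mid f^S\in C_j\big).
\]
These mixtures add up to $\PP^S$, so the resulting map is valid. It reproduces the table $(m_{ij})$, so it has nearly the same cost as the coupling.

\textbf{The price of invariant representations:} Let $g^a:\X^a\to\mathcal{Z}$, $a\in\{S,T\}$, be feature maps into a measurable space, and let $\mathcal{H}$ be a family of maps $\mathcal{Z}\to\YD$. Put $d_Z(z,z')=\sup_{h\in\mathcal{H}}d_Y(h(z),h(z'))$. We do not need $d_Z$ to separate points.

\begin{thm}[{\cite[Theorem 4]{le}}]\label{thm:tradeoff}
Let $d_Y$ be a separable metric, let $h\in\mathcal{H}$, and set $h^a=h\circ g^a$. Then
\[
LS(S,T)\le\loss(h^S,f^S,\PP^S)+\loss(h^T,f^T,\PP^T)+\W_{d_Z}\big(g^S\#\PP^S,g^T\#\PP^T\big).
\]
\end{thm}

In particular, if the two feature distributions are at distance zero, the two losses add up to at least the label shift.

\textbf{Unequal label sets:} Let $\Y^S\cap\Y^T=\{1,\dots,C\}$. For a set $J$ of labels, $f^a_J$ denotes the subvector of $f^a$ indexed by $J$. Let $\overline{\QQ}_a$ and $\QQ_a$ be the marginals of $\PP_{f^a}$ on the first $C$ and the first $C-1$ coordinates, respectively. A term with no coordinates is zero.

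\begin{thm}[{sharpening \cite[Theorem 5]{le}}]\label{thm:settings}
Let $d_Y(y,y')=\|y-y'\|_p^p$ with $1\le p<\infty$. For arbitrary label sets,
\[
LS(S,T)=\W_p^p\big(\overline{\QQ}_S,\overline{\QQ}_T\big)
+\EE_{\PP^S}\big\|f^S_{\Y^S\setminus\Y^T}\big\|_p^p
+\EE_{\PP^T}\big\|f^T_{\Y^T\setminus\Y^S}\big\|_p^p ,
\]
and $\W_p^p(\overline{\QQ}_S,\overline{\QQ}_T)\ge\W_p^p(\QQ_S,\QQ_T)$.
\end{thm}

Together, the two assertions give the lower bound of \cite{le} for universal DA. The partial-set bound ($\Y^T\subset\Y^S$) and the open-set bound ($\Y^S\subset\Y^T$) are the cases in which one of the expectations vanishes.

\textbf{Which metrics are allowed:} Separability is not mentioned in \cite{le}, but it cannot be omitted.

\begin{prop}\label{prop:sharp}
Let $d_Y$ be a Borel metric on $\YD$ that is not separable. Let $\PP^T$ and $\PP^S$ be uniform on $[0,1]$ and $[0,1]^2$. There are labeling functions for which $LS(S,T)>0$ while both Wasserstein distances in Theorem~\ref{thm:main} are zero. The inequality of Theorem~\ref{thm:tradeoff} also fails for this metric.
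\end{prop}

Hence a Borel metric satisfies Theorems~\ref{thm:main} and~\ref{thm:tradeoff} for all domains if and only if it is separable. None of our theorems depends on this proposition.

\section{The Bound behind LDROT}

The training method LDROT of \cite{le} is motivated by a bound on
\[
LS(h^T,f^T,\PP^T)=\inf_{R:\,R\#\PP^T=\PP^T}\EE_{\PP^T}\big[d_Y\big(h^T(x),f^T(R(x))\big)\big].
\]

\begin{thm}[{sharpening \cite[Theorem 6]{le}}]\label{thm:ldrot}
Let $d_Y$ be a separable metric. For any classifiers $h^S$ and $h^T$,
\begin{equation}\label{eq:strong}
LS(h^T,f^T,\PP^T)\le LS(S,T)+\loss(h^S,f^S,\PP^S)+\W_{d_Y}\big(\PP^S_{h^S},\PP^T_{h^T}\big).
\end{equation}
In particular, suppose that $\X^S=\X^T$ has a metric $d_X$, and let $N=\sup d_Y$. For every $\delta>0$ and every function $\phi:\mathbb{R}\to[0,1]$,
\begin{align}
LS(h^T,f^T,\PP^T)\le{}& LS(S,T)+\loss(h^S,f^S,\PP^S)+\frac{\delta}{2}\,\W_{d_X}(\PP^S,\PP^T)\nonumber\\
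&+\frac12\,\W_{d_Y}\big(\PP^S_{h^S},\PP^T_{h^T}\big)+\frac{[1+\phi(\delta)]N}{2}.\label{eq:weak}
\end{align}
\end{thm}

In \cite{le}, inequality \eqref{eq:weak} is stated for $\phi$-Lipschitz transferable $h^T$, and \eqref{eq:strong} appears as the first step of the proof. We observe that \eqref{eq:strong} implies \eqref{eq:weak} at once, so neither that hypothesis nor the rest of that proof is needed.

\section{Conclusion}

To approximate the cost of a label coupling, a map only has to reproduce the masses that the coupling gives to pairs of small cells. Elementary conditioning produces such a map. This proves the Wasserstein characterization of label shift for every Borel metric that admits it, along with the three theorems that \cite{le} builds on it. We have not revisited Proposition 3 or the experiments of that paper, on which none of these results depends.

\begin{thebibliography}{99}\small

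\bibitem{ambrosio} L.~Ambrosio. Lecture notes on optimal transport problems. In \emph{Mathematical Aspects of Evolving Interfaces}, Lecture Notes in Math.\ 1812. Springer, 2003.

\bibitem{bendavid} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.

\bibitem{cardaliaguet} P.~Cardaliaguet. Notes on mean field games (from P.-L.~Lions' lectures at Coll\`ege de France), 2013.

\bibitem{carlier} G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.}, 49:1385--1418, 2017.

\bibitem{carmona} R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{cavagnari} G.~Cavagnari, G.~Savar\'e, and G.~E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678, 2023.

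\bibitem{chen} H.~Chen and L.~C. Xia. General quantification of covariate and concept shifts. arXiv:2609.11918, 2026.

\bibitem{courty} N.~Courty, R.~Flamary, A.~Habrard, and A.~Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. In \emph{NeurIPS}, 2017.

\bibitem{ding} L.~Ding. Characterization of $\ell_p$-like and $c_0$-like equivalence relations. arXiv:1006.4405, 2010.

\bibitem{gangbo} W.~Gangbo. The Monge mass transfer problem and its applications. \emph{Contemp. Math.}, 226:79--104, 1999.

\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{lacker} D.~Lacker. Dense sets of joint distributions appearing in filtration enlargements, stochastic control, and causal optimal transport. arXiv:1805.03185v1, 2018.

\bibitem{le} T.~Le, D.~Do, T.~Nguyen, H.~Nguyen, H.~Bui, N.~Ho, and D.~Phung. On label shift in domain adaptation via Wasserstein distance. arXiv:2110.15520, 2021.

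\bibitem{mansour} Y.~Mansour, M.~Mohri, and A.~Rostamizadeh. Domain adaptation: learning bounds and algorithms. In \emph{COLT}, 2009.

\bibitem{pratelli} A.~Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43:1--13, 2007.

\bibitem{santambrogio} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{zhao} H.~Zhao, R.~Tachet des Combes, K.~Zhang, and G.~Gordon. On learning invariant representations for domain adaptation. In \emph{ICML}, 2019.

\end{thebibliography}

\clearpage
\appendix

\begin{center}
{\bf\Large Supplement to ``A Short Proof that Label Shift\\[1mm] is a Wasserstein Distance''}
\end{center}

The supplement has three parts.
\begin{itemize}
\item Appendix~\ref{app:notation} fixes our conventions for transport costs.
\item Appendix~\ref{app:key} proves the identity and the two upper bounds.
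\item Appendix~\ref{app:rest} treats unequal label sets and non-separable metrics.
\end{itemize}

\section{Notation and conventions}\label{app:notation}

Let $\Gamma(\mu,\nu)$ be the set of couplings of two probability measures. For a nonnegative cost $d$, we put
\[
\W_d(\mu,\nu)=\inf_{\gamma\in\Gamma(\mu,\nu)}\int d\dd\gamma\in[0,\infty],
\]
and we write $\W_p^p$ when $d(y,y')=\|y-y'\|_p^p$. On pairs $(x,y)$ of an example and a label, $d_Y$ acts through the labels alone. If the supremum $d_Z$ is not measurable, its integral may be read as either the lower or the upper integral.

In \cite{le}, $\W_d$ is also written as an infimum over maps. For the middle term of Theorem~\ref{thm:main} the two readings agree, because the coupling that we attach below to a valid $L$ is induced by the map $(x,y)\mapsto(L(x),f^S(L(x)))$.

\section{Proofs of the key results}\label{app:key}

\subsection{A standard lemma}

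\begin{lem}\label{lem:exist}
Let $\mu$ and $\nu$ be finite Borel measures of equal mass on nonempty Polish spaces $\X$ and $\X'$. If $\mu$ is atomless, then $L\#\mu=\nu$ for some Borel map $L:\X\to\X'$.
\end{lem}

\begin{proof}
For mass zero, take a constant map. Otherwise normalize the mass to one. Every Polish space is Borel isomorphic to a Borel subset of $[0,1]$ \cite[Section 15.B]{kechris}, so we may assume that $\X$ and $\X'$ are such subsets. The distribution function $F$ of $\mu$ is continuous, hence $F\#\mu$ is uniform. The quantile function $Q$ of $\nu$ sends the uniform law to $\nu$. Take $L=Q\circ F$, redefined as a fixed point of $\X'$ on the null set where it falls outside $\X'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $L$ is valid and $x\sim\PP^T$, then $(L(x),f^S(L(x)))$ and $(x,f^T(x))$ couple $\PP^S_{f^S}$ and $\PP^T_{f^T}$ at cost $LS(S,T;L)$. Dropping the data coordinates from any coupling of these two laws gives a coupling of $\PP_{f^S}$ and $\PP_{f^T}$ with the same cost. Hence
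\[
\W_{d_Y}\big(\PP_{f^S},\PP_{f^T}\big)\le\W_{d_Y}\big(\PP^S_{f^S},\PP^T_{f^T}\big)\le LS(S,T).
\]
It remains to find, for each $\gamma\in\Gamma(\PP_{f^T},\PP_{f^S})$ and $\epsilon>0$, a valid map of cost at most $\int d_Y\dd\gamma+\epsilon$.

\textbf{The table.} Partition the label space into countably many nonempty Borel cells $C_i$ such that, for suitable constants $c_{ij}\ge0$,
\begin{equation}\label{eq:cells}
c_{ij}\le d_Y\le c_{ij}+\epsilon\quad\text{on }C_i\times C_j .
\end{equation}
If $d_Y$ is continuous, a fine grid works, by uniform continuity. If $d_Y$ is a separable metric, cover the space by countably many balls of radius $\epsilon/4$ and make them disjoint; the triangle inequality then gives \eqref{eq:cells}. Put
\[
A_i=\{f^T\in C_i\},\qquad B_j=\{f^S\in C_j\},\qquad m_{ij}=\gamma(C_i\times C_j).
\]
The table $(m_{ij})$ has row sums $\PP^T(A_i)$ and column sums $\PP^S(B_j)$.

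\textbf{The map.} The measure $\nu_i=\sum_j m_{ij}\,\PP^S(\,\cdot\mid B_j)$, in which terms with $m_{ij}=0$ are omitted, has mass $\PP^T(A_i)$. By Lemma~\ref{lem:exist}, some map $L_i$ sends the atomless measure $\PP^T(\,\cdot\cap A_i)$ to $\nu_i$. Set $L=L_i$ on $A_i$. Then $L$ is valid, because
\[
L\#\PP^T=\sum_i\nu_i=\sum_j\PP^S(B_j)\,\PP^S(\,\cdot\mid B_j)=\PP^S .
\]

\textbf{The cost.} For $x\sim\PP^T$, the pair $(f^T(x),f^S(L(x)))$ lies in $C_i\times C_j$ with probability $\PP^T(A_i\cap L^{-1}(B_j))=\nu_i(B_j)=m_{ij}$. The two sides of \eqref{eq:cells} now give
\[
LS(S,T;L)\le\sum_{i,j}m_{ij}(c_{ij}+\epsilon)\le\int d_Y\dd\gamma+\epsilon ,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

For every valid $L$ we have, pointwise on $\X^T$,
\[
d_Y(f^T,f^S\circ L)\le d_Y(f^T,h^T)+d_Y(h^T,h^S\circ L)+d_Y(h^S\circ L,f^S\circ L).
\]
Integrate against $\PP^T$. The first and last terms on the right give the target and source losses, whatever $L$ is. By Theorem~\ref{thm:main} applied to $h^S$ and $h^T$, the infimum of the middle integral over $L$ is $\W_{d_Y}(\PP_{h^S},\PP_{h^T})$.

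We finish as in \cite{le}. If $(z,z')$ couples $g^S\#\PP^S$ and $g^T\#\PP^T$, then $(h(z),h(z'))$ couples $\PP_{h^S}$ and $\PP_{h^T}$, and $d_Y(h(z),h(z'))\le d_Z(z,z')$. Thus $\W_{d_Y}(\PP_{h^S},\PP_{h^T})\le\W_{d_Z}(g^S\#\PP^S,g^T\#\PP^T)$.\qed

\subsection{Proof of Theorem~\ref{thm:ldrot}}

We compose two maps, a device used in \cite{le} for their Proposition 3(i). If $L\#\PP^T=\PP^S$ and $K\#\PP^S=\PP^T$, then $K\circ L$ preserves $\PP^T$. Apply the triangle inequality along $h^T$, $h^S\circ L$, $f^S\circ L$, $f^T\circ K\circ L$ and integrate against $\PP^T$:
\[
LS(h^T,f^T,\PP^T)\le\EE_{\PP^T}\big[d_Y(h^T,h^S\circ L)\big]+\loss(h^S,f^S,\PP^S)+\EE_{\PP^S}\big[d_Y(f^S,f^T\circ K)\big].
\]
By Theorem~\ref{thm:main}, the infimum of the first term over $L$ is $w:=\W_{d_Y}(\PP^S_{h^S},\PP^T_{h^T})$. By the same theorem with the domains exchanged, the infimum of the last term over $K$ is $\W_{d_Y}(\PP_{f^T},\PP_{f^S})=LS(S,T)$. This proves \eqref{eq:strong}.

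Since $w\le N$, we have $w\le w/2+N/2$. Adding the nonnegative terms $\frac{\delta}{2}\W_{d_X}(\PP^S,\PP^T)$ and $\phi(\delta)N/2$ gives \eqref{eq:weak}.\qed

\section{Proofs of the remaining results}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:settings}}

Let $I=\Y^S\cap\Y^T$. In each coordinate outside $I$, one of the two labeling functions is identically zero. So for every valid $L$,
\[
LS(S,T;L)=\EE_{\PP^T}\big\|f^T_I-f^S_I\circ L\big\|_p^p
+\EE_{\PP^S}\big\|f^S_{\Y^S\setminus\Y^T}\big\|_p^p
+\EE_{\PP^T}\big\|f^T_{\Y^T\setminus\Y^S}\big\|_p^p .
\]
Only the first term depends on $L$. Its infimum is $\W_p^p(\overline{\QQ}_S,\overline{\QQ}_T)$, by Theorem~\ref{thm:main} on the cube $[0,1]^C$. For the second assertion, deleting coordinate $C$ turns a coupling of $\overline{\QQ}_S$ and $\overline{\QQ}_T$ into a coupling of $\QQ_S$ and $\QQ_T$ without raising its cost.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

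We first find $r>0$ and a Borel map $e:[0,1]\to\YD$ such that
\begin{equation}\label{eq:separated}
d_Y(e(s),e(t))\ge r\quad\text{whenever }s\ne t.
\end{equation}
For the discrete metric, take $r=1$ and $e(t)=(t,1-t,0,\dots,0)$. In general we use the following dichotomy \cite{ding}. \emph{Let $d$ be a pseudometric on a Polish space such that $\{d<r\}$ is coanalytic for every $r>0$. Either $d$ is separable, or there are $r>0$ and a nonempty perfect set whose distinct points are at $d$-distance at least $r$.} This applies to $d_Y$ because Borel sets are coanalytic. A nonempty perfect set contains a copy of $\{0,1\}^{\mathbb{N}}$, into which $[0,1]$ injects by binary expansion. This gives \eqref{eq:separated}.

Set $f^T(t)=e(t)$ and $f^S(u,v)=e(u)$. Under the coupling $t=u$ the labels coincide, so both Wasserstein distances vanish. Now let $L=(L_1,L_2):[0,1]\to[0,1]^2$ be valid. The graph $G$ of $L_2$ is a Borel set, and it has area zero by Fubini's theorem. If $L_1(t)=t$, then $L(t)\in G$. Therefore
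\[
\PP^T\{t:L_1(t)=t\}\le\PP^T(L^{-1}(G))=\PP^S(G)=0 .
\]
By \eqref{eq:separated}, $LS(S,T;L)\ge r$ for every valid $L$, and so $LS(S,T)\ge r$.

Finally, take $\mathcal{Z}=\YD$, $g^a=f^a$ and $\mathcal{H}=\{\mathrm{id}\}$. All three terms on the right-hand side in Theorem~\ref{thm:tradeoff} are then zero, so that inequality fails as well.\qed

\end{document}
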